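# Exact Growth and Classification of Quadratic Ridge Complementarity Functions over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** The EP functions and the vector-valued implicit Lagrangian are linear combinations of terms $[(sx+ty)_+]^2$. We determine the growth of every complementarity function of this form on a symmetric cone. Up to constant factors, its squared norm is a sum of squared scalar values at pairs of eigenvalues of $x$ and $y$, weighted by the inner products of the two Jordan frames. Hence, if it is symmetric in $x$ and $y$, it grows either like the EP functions or like the implicit Lagrangian. In general our constants may depend on the cone, but for the EP functions and the implicit Lagrangian they depend only on the parameter. The norm of the implicit Lagrangian is equivalent to that of the natural residual of $x\circ|x|$ and $y\circ|y|$. As an application, its merit function is coercive for some affine mapping without the $R_0$-property exactly when the cone is not polyhedral, and such a mapping is never monotone.

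**Keywords** Symmetric cone complementarity problem · Jordan algebra · EP functions · Implicit Lagrangian · Natural residual · Coerciveness

## 1 Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with product $\circ$, unit $e$, inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and cone of squares $\mathcal K$. A pair $(x,y)$ is *complementary* if $x,y\in\mathcal K$ and $\langle x,y\rangle=0$. For $F:\mathbb V\to\mathbb V$, the symmetric cone complementarity problem asks for $\zeta$ such that $(\zeta,F(\zeta))$ is complementary. A mapping $\phi:\mathbb V\times\mathbb V\to\mathbb V$ whose zeros are exactly the complementary pairs is a *complementarity function*, or C-function. It gives the merit function $f_\phi(\zeta):=\frac12\|\phi(\zeta,F(\zeta))\|^2$.

Write $x_+$ and $x_-$ for the projections of $x$ onto $\mathcal K$ and $-\mathcal K$. The basic C-function is the natural residual
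$$r(x,y):=x-(x-y)_+ .$$
Smooth examples are the EP functions of Kong and Xiu [1] and the vector-valued implicit Lagrangian of Kong, Tunçel and Xiu [2]:
$$\phi_\alpha(x,y):=-x\circ y+\tfrac1{2\alpha}[(x+y)_-]^2,\qquad 0<\alpha\le1,$$
$$\phi_\beta(x,y):=-x\circ y+\tfrac1{2\beta}\,[x_-^2+y_-^2],\qquad 0<\beta<1,$$
$$\phi_{\rm MS}(x,y):=x\circ y+\tfrac1{2\nu}\big\{(x-\nu y)_+^2-x^2+(y-\nu x)_+^2-y^2\big\},\qquad 0<\nu\ne1 .$$
Here $x_\pm^2$ means $(x_\pm)^2$. Their merit functions are denoted by $f_\alpha$, $f_\beta$ and $f_{\rm MS}$.

On the nonnegative orthant, growth estimates reduce to scalar inequalities; see Tseng [3]. On general symmetric cones, the Fischer–Burmeister function has the same growth as $r$ [4], and the real-valued implicit Lagrangian $|\operatorname{tr}\phi_{\rm MS}|$ is equivalent to $\|r\|^2$ [5]. Pan and Chen [6] studied the three functions above. They obtained lower bounds, including $\|\phi_{\rm MS}\|\ge c\|r\|^2$ with $c$ depending on the rank. They also gave sufficient conditions for divergence along a sequence, and these conditions differ between the two classes. To our knowledge, no matching upper and lower bounds are known.

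We ask what the true growth of the two classes is, and whether a function built in the same way can grow in a third manner. Since $z^2=z_+^2+(-z)_+^2$ and $4x\circ y=(x+y)^2-(x-y)^2$, all three are *quadratic ridge functions*, that is, finite sums
$$\phi(x,y)=\sum_l\gamma_l\,(s_lx+t_ly)_+^2,\qquad \gamma_l,s_l,t_l\in\mathbb R. \tag{1}$$
Formula (1) makes sense in every Euclidean Jordan algebra, including $\mathbb R$. For spectral decompositions $x=\sum_i\lambda_ic_i$ and $y=\sum_j\mu_jd_j$, put
$$S_\phi(x,y):=\Big(\sum_{i,j}\phi(\lambda_i,\mu_j)^2\langle c_i,d_j\rangle\Big)^{1/2}. \tag{2}$$

We show that, whenever (1) is a C-function on $\mathbb V$, its norm is equivalent to $S_\phi$ on all of $\mathbb V\times\mathbb V$ (Theorem 5.1). Such C-functions therefore fall into exactly four growth classes. The symmetric ones fall into the two classes of [6]. For $\phi_\alpha$, $\phi_\beta$ and $\phi_{\rm MS}$, the constants are independent of $\mathbb V$ (Theorem 4.1). Section 6 gives the consequences for coerciveness.

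The weights $\langle c_i,d_j\rangle$ were used in quantum hypothesis testing by Nussbaum and Szkoła [7]. Their inequality and its recent converse by Cheng and Liu [8] determine, up to constants, the *trace* of $r(x,y)$ for positive semidefinite matrices. We use that converse as Lemma 2.4.

Throughout, $A\lesssim B$ means $A\le CB$ with $C$ depending only on the coefficients in (1), and never on the algebra. We write $A\asymp B$ when $A\lesssim B\lesssim A$. Constants that may depend on $\mathbb V$ are written explicitly.

## 2 Preliminaries

We refer to [9] for the spectral and Peirce decompositions. Given $x,y$, we always write
$$r:=r(x,y),\qquad u:=x-r=(x-y)_+,\qquad v:=y-r=(y-x)_+ .$$
The pair $(u,v)$ is complementary. Let $\mathbb H^n$ be the algebra of complex Hermitian $n\times n$ matrices. The first lemma reduces our estimates to $\mathbb H^n$.

**Lemma 2.1** *Let $\mathbb W=\bigoplus_s\mathbb W_s$ be the subalgebra generated by $e,x,y$, decomposed into simple ideals. There are unital Jordan embeddings $\pi_s:\mathbb W_s\to\mathbb H^{n_s}$ and numbers $\kappa_s>0$ such that*
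$$\langle a,b\rangle=\sum_s\kappa_s\operatorname{Tr}\big(\pi_s(a_s)\pi_s(b_s)\big),\qquad a,b\in\mathbb W .$$

*Proof* By the Shirshov–Cohn theorem [10], a unital Jordan algebra with two generators is special. So no $\mathbb W_s$ is the exceptional algebra. Every other simple Euclidean Jordan algebra embeds unitally in some $\mathbb H^n$. Finally, two associative inner products on a simple Euclidean Jordan algebra are proportional [9, Proposition III.4.1]. □

The positive part of an element is a polynomial in that element, and so are the spectral idempotents of its distinct eigenvalues. Hence each of
$$\|\phi(x,y)\|^2,\quad \|r\|^2,\quad \|r^2\|^2,\quad \sum_{i,j}\psi(\lambda_i,\mu_j)\langle c_i,d_j\rangle$$
is the $\kappa_s$-weighted sum of its values at the pairs $(\pi_sx_s,\pi_sy_s)$. A linear inequality among these quantities that holds in every $\mathbb H^n$ thus holds in every $\mathbb V$, with the same constants.

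For matrices, juxtaposition is the matrix product, $\|\cdot\|=\|\cdot\|_2$ is the Frobenius norm, and $\|X\|_4:=\|X^*X\|^{1/2}$. Recall that $\|XY\|\le\|X\|_4\|Y\|_4$ and $\|r^2\|=\|r\|_4^2$. We use two classical facts: the case $p=4$ of (a) is due to Davies [11], and (b) is Matsaev's theorem [12].

**Lemma 2.2** *The following hold with absolute constants.*

(a) *For $w,h\in\mathbb H^n$ and $p\in\{2,4\}$, $\|(w+h)_\pm-w_\pm\|_p\lesssim\|h\|_p$.*

(b) *The strictly upper triangular part $X'$ of a square matrix $X$ satisfies $\|X'\|_4\lesssim\|X\|_4$.*

By (a), every complementary pair $(u',v')$ satisfies
$$\|r(x,y)\|_p\lesssim\|x-u'\|_p+\|y-v'\|_p,\qquad p\in\{2,4\}. \tag{3}$$

**Lemma 2.3** *Let $f(t)=t_+^2$, let $w=\operatorname{diag}(w_i)$ and $h$ belong to $\mathbb H^n$, and put $f_{ij}:=\int_0^1f'(\theta w_i+(1-\theta)w_j)\,d\theta$. Then*
$$\big\|f(w+h)-f(w)-[f_{ij}h_{ij}]\big\|\lesssim\|h\|_4^2 .$$

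*Proof* Put $p:=(w+h)_+-w_+$ and $q:=(w+h)_--w_-$, so that $p+q=h$. Let $a_i:=(w_i)_+$ and $b_i:=-(w_i)_-$. The $(i,j)$ entry of $(w_++p)(w_-+q)=0$ gives
$$(a_i+b_j)p_{ij}=a_ih_{ij}+(pq)_{ij},\qquad (a_i+b_j)q_{ij}=b_jh_{ij}-(pq)_{ij}. \tag{4}$$
With $k_{ij}:=a_i/(a_i+b_j)\in[0,1]$ and $0/0:=0$, we get
$$(w_+p)_{ij}=k_{ij}a_ih_{ij}+k_{ij}(pq)_{ij}.$$
Now $f(w+h)-f(w)=w_+p+(w_+p)^*+p^2$, and checking the signs of $w_i,w_j$ shows that $k_{ij}a_i+k_{ji}a_j=f_{ij}$. So the remainder has norm at most $2\|pq\|+\|p^2\|$. Apply Lemma 2.2(a). □

The next lemma is the binary case of [8, Theorem 3.1]. We include its short proof, which follows [8] and rests on Gao's quantum union bound [13].

**Lemma 2.4** *Let $A=\sum a_i\xi_i\xi_i^*$ and $B=\sum b_j\eta_j\eta_j^*$ be positive semidefinite, with orthonormal bases $\{\xi_i\}$ and $\{\eta_j\}$. Some orthogonal projection $P$ satisfies*
$$\operatorname{Tr}A(I-P)+\operatorname{Tr}BP\le4\sum_{i,j}\min\{a_i,b_j\}\,|\xi_i^*\eta_j|^2 .$$

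*Proof* List the $2n$ rank-one projections as $\Pi_1,\dots,\Pi_{2n}$, in order of nonincreasing eigenvalue. Put $R_0:=I$, $R_k:=(I-\Pi_k)R_{k-1}$ and
$$E_k:=R_{k-1}^*\Pi_kR_{k-1}=R_{k-1}^*R_{k-1}-R_k^*R_k .$$
Then $\sum E_k\le I$. Write $\Pi_k=\xi\xi^*$, $t:=|\xi^*R_{k-1}\xi|$ and $\varepsilon:=\sum_{l<k}\|\Pi_l\xi\|^2$. Since $\xi-R_{k-1}\xi=\sum_{l<k}\Pi_lR_{l-1}\xi$, the Cauchy–Schwarz inequality gives
$$1-t\le\sqrt{\varepsilon\,(1-\|R_{k-1}\xi\|^2)}\le\sqrt{\varepsilon(1-t^2)} .$$
As $1-t^2\le2(1-t)$, we obtain $1-\xi^*E_k\xi=1-t^2\le4\varepsilon$.

Multiply by the eigenvalue of $\xi$ and sum over $k$. Each pair $(i,j)$ occurs once, with the smaller eigenvalue as its weight. This proves the inequality with $P$ replaced by the sum $T$ of those $E_k$ that come from $A$. Finally, an affine function on $\{0\le T\le I\}$ attains its minimum at a projection. □

We close this section with the scalar theory.

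**Definition 2.1** A function (1) is *admissible* if it is a C-function on $\mathbb R$. In that case put
$$\sigma:=\tfrac12\partial_2\phi(1,0),\qquad\tau:=\tfrac12\partial_1\phi(0,1),$$
$$\omega(a,b):=|\sigma|a+|\tau|b+\min\{a,b\}\qquad(a,b\ge0).$$
The *type* of $\phi$ records which of $\sigma,\tau$ vanish.

A C-function (1) on any $\mathbb V$ is admissible, by restriction to $\mathbb Re$. The EP functions have $\sigma=\tau=-\frac12$, whereas $\phi_{\rm MS}$ has $\sigma=\tau=0$.

**Lemma 2.5** *Let $\phi$ be admissible and let $m:=\min\{a,b\}$.*

(a) *For all $a,b\in\mathbb R$, $|\phi(a,b)|\asymp m^2+|m|\,\omega(a_+,b_+)$.*

(b) *For $a,b>0$, the mean of $\nabla\phi$ over the segment from $(a,0)$ to $(0,b)$ is $3J\,(1/a,1/b)$, where $J$ is the mean of $\phi$ over that segment. Moreover, $|J|\asymp m\,\omega(a,b)$.*

*Proof* (a) We have $\sum_{s_l>0}\gamma_ls_l^2=\phi(1,0)=0$ and $\sum_{s_l>0}\gamma_ls_lt_l=\sigma$. So, for small $|b|$, $\phi(1,b)=2\sigma b+g(b)$, where
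$$g(b):=\sum_{s_l>0}\gamma_lt_l^2b^2+\sum_{s_l=0}\gamma_l(t_lb)_+^2=:A_+b_+^2+A_-b_-^2 . \tag{5}$$
If $\sigma=0$, admissibility forces $A_+\ne0$ and $A_-\ne0$. In either case $|\phi(1,b)|\asymp|\sigma b|+b^2$ for small $|b|$. This proves (a) near the ray through $(1,0)$, and the ray through $(0,1)$ is similar. Off these rays, both sides are positive, continuous and homogeneous of degree two, so compactness finishes the proof.

(b) Let $G(\theta):=\phi(\theta a,(1-\theta)b)$. Euler's identity gives
$$a\,\partial_1\phi=2G+(1-\theta)G',\qquad b\,\partial_2\phi=2G-\theta G'.$$
Integration by parts, with $G(0)=G(1)=0$, yields the formula. The function $G$ has constant sign on $(0,1)$. By (a), $|G|\lesssim m\,\omega(a,b)$ on $[0,1]$, and the reverse bound holds on $[\frac14,\frac34]$. □

## 3 Growth of Admissible Functions

In this section $\phi$ is admissible, and we show that $S_\phi\asymp\|\phi\|+\|r^2\|$. Until Theorem 3.1 we work in $\mathbb H^n$, with
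$$x=\sum_i\lambda_i\xi_i\xi_i^*,\qquad y=\sum_j\mu_j\eta_j\eta_j^*,\qquad o_{ij}:=\xi_i^*\eta_j .$$
Thus $\langle c_i,d_j\rangle=|o_{ij}|^2$. Put $M_p:=\sum_{i,j}|\min\{\lambda_i,\mu_j\}|^p\,|o_{ij}|^2$.

**Lemma 3.1** *We have $\|r\|^2\asymp M_2$ and $\|r\|_4^4\lesssim M_4$.*

*Proof* Let $p\in\{2,4\}$. The matrix $[|o_{ij}|^2]$ is doubly stochastic, so $\|x_-\|_p^p\le M_p$ and $\|y_-\|_p^p\le M_p$. Apply Lemma 2.4 to $x_+^p$ and $y_+^p$, and put $Q:=I-P$. Then
$$\|x_+Q\|_p^p+\|y_+P\|_p^p\le\operatorname{Tr}(x_+^pQ)+\operatorname{Tr}(y_+^pP)\le4M_p .$$
Also $\|x_+-Px_+P\|_p\le2\|x_+Q\|_p$ and $\|y_+-Qy_+Q\|_p\le2\|y_+P\|_p$. The pair $(Px_+P,Qy_+Q)$ is complementary, so (3) gives $\|r\|_p^p\lesssim M_p$.

For the reverse bound we argue as in [7]. Let $P$ now project onto the range of $u$, and let $Q:=I-P$. Then $xQ=rQ$ and $Py=Pr$. For $\lambda_i,\mu_j\ge0$,
$$\min\{\lambda_i,\mu_j\}|o_{ij}|\le\lambda_i|\xi_i^*Q\eta_j|+\mu_j|\xi_i^*P\eta_j|=|\xi_i^*rQ\eta_j|+|\xi_i^*Pr\eta_j| .$$
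These terms contribute at most $4\|r\|^2$ to $M_2$. The others contribute at most $\|x_-\|^2+\|y_-\|^2\le2\|r\|^2$. □

Keep $r$ fixed. For positive semidefinite $A,B$ with orthonormal eigenpairs $(a_i,\xi_i')$ and $(b_j,\eta_j')$, define
$$N(A,B):=\Big(\sum_{i,j}\omega(a_i,b_j)^2\,|\xi_i'^*r\eta_j'|^2\Big)^{1/2}.$$

**Proposition 3.1** $\ \|\phi(x,y)\|+\|r^2\|\asymp N(u,v)+\|r^2\|$.

*Proof* Choose a basis in which $u=\operatorname{diag}(u_i)$ and $v=\operatorname{diag}(v_i)$. Then $u_iv_i=0$ and $\phi(u,v)=0$. Apply Lemma 2.3 to each term of (1), with $w=s_lu+t_lv$ and $h=(s_l+t_l)r$. This gives
$$\big\|\phi(x,y)-[\Lambda_{ij}r_{ij}]\big\|\lesssim\|r^2\|, \tag{6}$$
where $\Lambda_{ij}$ is the mean of $\partial_1\phi+\partial_2\phi$ over the segment from $(u_i,v_i)$ to $(u_j,v_j)$.

If $v_i=v_j=0$, then $\Lambda_{ij}=\sigma(u_i+u_j)$. If $u_i=u_j=0$, then $\Lambda_{ij}=\tau(v_i+v_j)$. Otherwise, after possibly exchanging $i$ and $j$, we have $u_i,v_j>0$, and Lemma 2.5(b) gives $|\Lambda_{ij}|\asymp\omega(u_i,v_j)$. In all cases,
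$$|\Lambda_{ij}|\asymp\omega(u_i,v_j)+\omega(u_j,v_i).$$
Since $|r_{ij}|=|r_{ji}|$, it follows that $\|[\Lambda_{ij}r_{ij}]\|\asymp N(u,v)$. Now use (6). □

**Proposition 3.2** $\ S_\phi(x,y)\asymp N(u,v)+\|r^2\|$.

*Proof* We first show that, for positive semidefinite $A,B,A',B'$,
$$N(A',B')\lesssim N(A,B)+\big(\|A-A'\|_4+\|B-B'\|_4\big)\|r\|_4 . \tag{7}$$
Let $N_0$ be defined like $N$, with $\min$ in place of $\omega$. Then
$$N(A,B)\asymp|\sigma|\,\|Ar\|+|\tau|\,\|rB\|+N_0(A,B).$$
Hölder's inequality handles the first two terms.

For the third, write $r=r'+r''$, where $r'$ retains the entries $\xi_i'^*r\eta_j'$ with $a_i\le b_j$. Place $[\xi_i'^*r\eta_j']$ in the upper right block of a $2n\times2n$ zero matrix. Reorder the $2n$ indices by increasing eigenvalue, putting those of $A$ first in ties. Then $r'$ becomes the strictly upper triangular part, so $\|r'\|_4+\|r''\|_4\lesssim\|r\|_4$ by Lemma 2.2(b). Moreover,
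$$N_0(A',B')\le\|A'r'\|+\|r''B'\|,\qquad \|Ar'\|+\|r''B\|\le2N_0(A,B).$$
Hölder's inequality now proves (7).

Since $x=u+r$ and $y=v+r$, Lemma 2.2(a) shows that $x_+-u$, $y_+-v$, $x_-$ and $y_-$ all have $4$-norm $\lesssim\|r\|_4$. Using (7) in both directions,
$$N(u,v)+\|r^2\|\asymp N(x_+,y_+)+\|r^2\| . \tag{8}$$

We next compare $N(x_+,y_+)$ with $S_\phi$ term by term. Fix $i,j$ and abbreviate
$$m:=\min\{\lambda_i,\mu_j\},\quad M:=\max\{\lambda_i,\mu_j\},\quad\omega:=\omega((\lambda_i)_+,(\mu_j)_+),\quad\rho_{ij}:=\xi_i^*r\eta_j .$$
The identity $(x-r)(y-r)=0$ gives
$$mM\,o_{ij}=(m+M)\rho_{ij}-\xi_i^*r^2\eta_j . \tag{9}$$
Put $\epsilon_{ij}:=|\xi_i^*r^2\eta_j|+m_-^2|o_{ij}|+|m_-\rho_{ij}|$. Then
$$\sum_{i,j}\epsilon_{ij}^2\lesssim\|r^2\|^2+\|x_-\|_4^4+\|y_-\|_4^4+\|x_-r\|^2+\|ry_-\|^2\lesssim\|r^2\|^2 .$$
We claim that
$$|\phi(\lambda_i,\mu_j)\,o_{ij}|+\epsilon_{ij}\asymp\omega|\rho_{ij}|+\epsilon_{ij}. \tag{10}$$

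Case (i): $M\le2|m_-|$. Then $m\le0$, $\omega\lesssim|m_-|$ and $|\phi(\lambda_i,\mu_j)|\lesssim m_-^2$. Both sides of (10) are equivalent to $\epsilon_{ij}$.

Case (ii): $M>2|m_-|$. Then $M>0$, $M/2\le m+M\le2M$ and $\omega\lesssim M$. Multiplying (9) by $\omega/M$ gives
$$\omega|m\,o_{ij}|+\epsilon_{ij}\asymp\omega|\rho_{ij}|+\epsilon_{ij}.$$
Lemma 2.5(a) gives $\omega|m|\lesssim|\phi(\lambda_i,\mu_j)|\lesssim\omega|m|+m_-^2$, and (10) follows.

Summing the squares in (10) yields $S_\phi+\|r^2\|\asymp N(x_+,y_+)+\|r^2\|$. Finally, $\|r^2\|^2\lesssim M_4\lesssim S_\phi^2$ by Lemmas 3.1 and 2.5(a). Together with (8), this proves the proposition. □

Propositions 3.1–3.2 and Lemma 2.1 give the following result.

**Theorem 3.1** *If $\phi$ is admissible, then in every Euclidean Jordan algebra*
$$S_\phi(x,y)^2\asymp\|\phi(x,y)\|^2+\|r(x,y)^2\|^2 .$$

To obtain the exact growth of $\phi$, it therefore remains to bound $\|r^2\|$ by $\|\phi\|$.

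## 4 Growth of $\phi_\alpha$, $\phi_\beta$ and $\phi_{\rm MS}$

For these three functions we prove the missing bound with a constant independent of the algebra. By Lemma 2.1, we may work in $\mathbb H^n$.

**Proposition 4.1** *If $\phi=\phi_\alpha$ or $\phi=\phi_\beta$, then $\|r^2\|\lesssim\|\phi(x,y)\|$.*

*Proof* Put $\delta:=\|\phi(x,y)\|$. The first step is the argument of [6, Lemma 3.3], applied to the whole diagonal. In an eigenbasis of $x$, Jensen's inequality for $t\mapsto t_-^2$ gives $\phi(x,y)_{ii}\ge\phi(\lambda_i,y_{ii})$. For $\lambda<0$ and $t\in\mathbb R$, completing the square shows that
$$\phi_\alpha(\lambda,t)\ge\big(1-\tfrac\alpha2\big)\lambda^2,\qquad\phi_\beta(\lambda,t)\ge\tfrac{1-\beta^2}{2\beta}\lambda^2 .$$
Hence $\|x_-\|_4^2\lesssim\delta$, and by symmetry $\|y_-\|_4^2\lesssim\delta$. Lemma 2.2(a), with $w=x_++y_+$, gives $\|(x+y)_-\|_4^2\lesssim\delta$. The definition of $\phi$ then gives $\|x\circ y\|\lesssim\delta$.

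Let $A:=|x+y|$, $B:=|x-y|$ and $D:=A-B$. In an eigenbasis of $D$,
$$|(A^2-B^2)_{ii}|=|D_{ii}|\,(A+B)_{ii}\ge D_{ii}^2 .$$
So $\|D\|_4^2\le\|A^2-B^2\|=4\|x\circ y\|\lesssim\delta$. Since $2r=2(x+y)_-+D$, the result follows. □

The bound for $\phi_{\rm MS}$ in [6, Lemma 4.2] passes through the trace, and so loses the square root of the rank. A block argument avoids this loss.

**Proposition 4.2** $\ \|r^2\|\lesssim\|\phi_{\rm MS}(x,y)\|$.

*Proof* From $(y-\nu x)_+^2=(y-\nu x)^2-\nu^2(x-y/\nu)_+^2$ we get
$$\phi_{\rm MS}=H(\nu)-H(1/\nu),\qquad H(t):=\tfrac1{2t}\big[(x-ty)_+^2-x^2\big].$$
So we may assume $\nu>1$. Put $\theta:=\nu^{-2}$, $\kappa:=\theta(1-\theta)$ and
$$a:=(x-\nu y)_+,\qquad\rho:=x-a,\qquad z:=x-y/\nu,\qquad w:=a+(1-\theta)\rho,\qquad b:=w-z .$$
Then $b=\theta(\nu y-x)_+\ge0$ and $ba=0$. Consequently,
$$bw=(1-\theta)\,b\rho. \tag{11}$$
Direct expansion gives
$$\Phi:=\tfrac2\nu\phi_{\rm MS}(x,y)=(1-\theta)x^2+\theta a^2-z_+^2=w^2+\kappa\rho^2-z_+^2 .$$
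Put $\delta:=\|\Phi\|$. Let $P$ project onto the range of $z_+$, and let $Q:=I-P$.

The block $Q\Phi Q=Qw^2Q+\kappa Q\rho^2Q$ is a sum of two positive semidefinite matrices. Hence
$$\|wQ\|_4^2\le\delta,\qquad\kappa\|Q\rho^2Q\|\le\delta . \tag{12}$$

Put $B:=PbP\ge0$ and $C:=PwQwP\ge0$. By (12), $\|C\|\le\delta$. Since $PwP=z_++B$,
$$P\Phi P=z_+B+Bz_++B^2+C+\kappa P\rho^2P . \tag{13}$$
Every term on the right has nonnegative inner product with $B^2$. Therefore $\|B^2\|^2\le\delta\|B^2\|$, so $\|B\|_4^2\le\delta$. As $PbQ=PwQ$, (12) now gives $\|Pb\|_4\le2\sqrt\delta$.

Let $G:=PbwP=Bz_++B^2+C$. By (11), $\|G\|\le2\sqrt\delta\,\|\rho\|_4$. Equation (13) can be rewritten as
$$\kappa P\rho^2P=P\Phi P-G-G^*+B^2+C .$$
Thus $\kappa\|P\rho^2P\|\le3\delta+4\sqrt\delta\,\|\rho\|_4$. Also
$$\|\rho\|_4^2\le\|\rho P\rho\|+\|\rho Q\rho\|=\|P\rho^2P\|+\|Q\rho^2Q\|.$$
With (12), this gives $\kappa\|\rho\|_4^2\le4\delta+4\sqrt\delta\,\|\rho\|_4$, and hence $\|\rho\|_4^2\lesssim\delta$.

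Finally, the pair $(x-\rho,\,y-\rho/\nu)=(a,\nu b)$ is complementary. So (3) yields $\|r\|_4\lesssim\|\rho\|_4$. □

**Theorem 4.1** *In every Euclidean Jordan algebra, with constants depending only on $\alpha$, $\beta$ and $\nu$,*
$$\|\phi_\alpha(x,y)\|^2\asymp\|\phi_\beta(x,y)\|^2\asymp\langle x^2,y^2\rangle+\|x_-^2\|^2+\|y_-^2\|^2, \tag{14}$$
$$\|\phi_{\rm MS}(x,y)\|^2\asymp\sum_{i,j}\min\{\lambda_i,\mu_j\}^4\langle c_i,d_j\rangle\asymp\big\|r(x\circ|x|,\,y\circ|y|)\big\|^2 . \tag{15}$$
*Moreover, $\|r(x,y)^2\|\lesssim\|\phi_{\rm MS}(x,y)\|\lesssim\|\phi_\alpha(x,y)\|$.*

*Proof* By Theorem 3.1 and Propositions 4.1–4.2, $\|\phi\|\asymp S_\phi$ for all three functions. By Lemma 2.5(a), on $\mathbb R^2$ we have
$$\phi_\alpha^2\asymp\phi_\beta^2\asymp a^2b^2+a_-^4+b_-^4,\qquad\phi_{\rm MS}^2\asymp\min\{a,b\}^4\lesssim\phi_\alpha^2 .$$
Summing with the weights $\langle c_i,d_j\rangle$ gives (14), the first equivalence in (15), and $\|\phi_{\rm MS}\|\lesssim\|\phi_\alpha\|$. The second equivalence in (15) follows from Lemmas 3.1 and 2.1, applied to $x\circ|x|$ and $y\circ|y|$, because $t\mapsto t|t|$ is increasing. The remaining inequality is Proposition 4.2. □

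Formulas (14)–(15) give necessary and sufficient conditions for divergence along a sequence, in place of the sufficient conditions of [6, Propositions 3.1 and 4.2]. When $\mathbb V=\mathbb R^n$, (15) says that $\|\phi_{\rm MS}\|\asymp\|r^2\|$. The next example shows that this fails on every other symmetric cone.

**Example 4.1** If $\mathcal K$ is not polyhedral, then $\mathbb V$ has primitive idempotents $c,d$ with $\langle c,d\rangle=\varepsilon^2$, for any $\varepsilon\in(0,1)$. For $x=ac$ and $y=bd$ with $a,b>0$, we obtain
$$\|r\|\asymp\min\{a,b\}\,\varepsilon,\qquad\|\phi_{\rm MS}\|\asymp\min\{a,b\}^2\,\varepsilon,\qquad\|\phi_\alpha\|\asymp ab\,\varepsilon .$$
Take $a=b=k$ and $\varepsilon=1/k$. Then $r$ stays bounded, but $\|\phi_{\rm MS}\|\asymp k$.

## 5 Classification of Quadratic Ridge C-Functions

We now bound $\|r^2\|$ by $\|\phi\|$ for an arbitrary C-function (1). The proof is by compactness. The difficulty is that $x$ and $y$ may be unbounded while $r$ is bounded, and the following lemma deals with this.

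**Lemma 5.1** *Let $W=w+h$ run through a sequence in $\mathbb H^n$, with $w$ diagonal and $h\to\bar h$. Let $E_++E_0+E_-=I$ be coordinate projections on which the entries of $w$ tend to $+\infty$, converge, and tend to $-\infty$, respectively. Suppose that $E_+\bar hE_-=0$, and put $\bar W:=\lim E_0WE_0$. Then*

(a) $E_+(W_+^2-W^2)(E_++E_0)\to0$;

(b) $E_-W_+^2(E_-+E_0)\to0$;

(c) $E_0W_+^2E_0\to\bar W_+^2+E_0\bar hE_+\bar hE_0$.

*Proof* The matrices $p=W_+-w_+$ and $q=W_--w_-$ are bounded. Consider the second identity in (4), for an index $i$ of $E_+$. Here $a_i\to\infty$, and either $b_j$ is bounded or $h_{ij}\to0$. So $q_{ij}\to0$, that is, $E_+W_-\to0$. By symmetry, $E_-W_+\to0$.

Since $W_+(E_-+E_0)$ and $W_-(E_++E_0)$ are bounded, and $W^2=W_+^2+W_-^2$, (a) and (b) follow.

The matrices $X:=E_0W_+E_0\ge0$ and $Y:=E_0W_-E_0\le0$ are bounded. They satisfy $X+Y\to\bar W$ and
$$XY=-E_0W_+(E_++E_-)W_-E_0\to0 .$$
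By uniqueness of the Moreau decomposition, $X\to\bar W_+$. Also $E_0W_+E_+\to E_0\bar hE_+$ and $E_0W_+E_-\to0$. Expanding $E_0W_+(E_++E_0+E_-)W_+E_0$ gives (c). □

**Proposition 5.1** *If (1) is a C-function on $\mathbb V$, there is $C=C(\phi,\mathbb V)$ such that $\|r^2\|\le C\|\phi(x,y)\|$ for all $x,y\in\mathbb V$.*

*Proof* The algebras $\mathbb W_s$ of Lemma 2.1 have dimension at most $\dim\mathbb V$, so only finitely many isomorphism types occur. On each of them $\phi$ is a C-function. We may therefore assume that $\mathbb V$ is a unital Jordan subalgebra of $\mathbb H^n$.

Suppose the assertion fails. By homogeneity, there is a sequence of pairs with $\|r\|=1$ and $\phi(x,y)\to0$. Conjugate the $k$th pair by a unitary $U_k$ that makes $u$ and $v$ diagonal. Passing to a subsequence, assume that $U_k\to U$, that $r\to\bar r\ne0$, and that every $u_i$ and $v_i$ converges in $[0,\infty]$.

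Let $P$ and $R$ be the coordinate projections on which $u_i\to\infty$ and $v_i\to\infty$, respectively. Then $PR=0$; put $Z:=I-P-R$. By Proposition 3.1, $N(u,v)$ is bounded. Hence
$$P\bar rR=0 . \tag{16}$$
For any $s,t\in\mathbb R$, Lemma 5.1 applies to $W=sx+ty$, with $w=su+tv$ and $h=(s+t)r$. Indeed, if $E_+$ and $E_-$ are both nonzero, they are $P$ and $R$ in some order.

We claim that $P\bar r=0$. If $\sigma\ne0$, this follows from the boundedness of $N(u,v)$. Let $\sigma=0$ and put $Q:=P+Z$. Apply Lemma 5.1(a) to the terms of (1) with $s_l>0$, and Lemma 5.1(b) to those with $s_l<0$. Since $\sum_{s_l>0}\gamma_ls_l^2=\sum_{s_l>0}\gamma_ls_lt_l=0$, we obtain
$$P\phi(x,y)Q=P\,g(y)\,Q+o(1),$$
with $g$ as in (5). Put $\hat y:=\lim QyQ$. For $W=\pm y$ we have $E_0=Q$, so Lemma 5.1(c) gives
$$Qy_+^2Q\to\hat y_+^2+Q\bar rR\bar rQ,\qquad Qy_-^2Q\to\hat y_-^2 .$$
Using (16), we conclude that $Pg(\hat y)=0$. Because $A_\pm\ne0$, the matrices $g(\hat y)$ and $\hat y$ have the same kernel. So $0=P\hat y=P\bar rQ$, which with (16) proves the claim. By symmetry $R\bar r=0$, and thus $\bar r=Z\bar rZ$.

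Put $\bar u:=\lim Zu$, $\bar v:=\lim Zv$, $\bar x:=\bar u+\bar r$ and $\bar y:=\bar v+\bar r$. For large $k$, the matrices $Zu$ and $Zv$ arise from $u$ and $v$ by deleting the eigenvalues above a fixed threshold, so they are polynomials in $u$ and $v$. Hence $\bar x,\bar y\in U^*\mathbb VU$.

For each term of (1), we have $\bar W=s_l\bar x+t_l\bar y$ and $\bar hE_+=0$. Lemma 5.1(c) therefore gives
$$\phi(\bar x,\bar y)=\lim Z\phi(x,y)Z=0 .$$
As $\phi$ is a C-function on $U^*\mathbb VU$, we get $r(\bar x,\bar y)=0$. But $(\bar u,\bar v)$ is complementary, so $r(\bar x,\bar y)=\bar x-(\bar u-\bar v)_+=\bar r\ne0$. This is a contradiction. □

**Theorem 5.1** *Let $\mathbb V$ be a Euclidean Jordan algebra, and let $\phi$ and $\tilde\phi$ be C-functions on $\mathbb V$ of the form (1).*

(a) *There are $c=c(\phi,\mathbb V)>0$ and $C=C(\phi)$ such that*
$$c\,S_\phi(x,y)\le\|\phi(x,y)\|\le C\,S_\phi(x,y)\qquad\text{for all }x,y\in\mathbb V .$$

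(b) *The functions $\|\phi\|$ and $\|\tilde\phi\|$ are bounded by constant multiples of each other on $\mathbb V\times\mathbb V$ if and only if $\phi$ and $\tilde\phi$ have the same type.*

(c) *If $\phi$ is symmetric in $x$ and $y$, then $\|\phi\|$ is equivalent in this sense to exactly one of $\|\phi_\alpha\|$ and $\|\phi_{\rm MS}\|$.*

*Proof* Part (a) follows from Theorem 3.1 and Proposition 5.1. If the types agree, then $S_\phi$ and $S_{\tilde\phi}$ are equivalent by Lemma 2.5(a). If they differ, the scalar functions vanish to different orders along a half-axis, so equivalence already fails on $\mathbb Re\times\mathbb Re$. This proves (b). A symmetric $\phi$ has $\sigma=\tau$, which gives (c). □

**Example 5.1** The function $x\circ|x|-(x-y)_+^2$ has the form (1). It is a C-function on every $\mathbb V$, because $z\mapsto z\circ|z|$ is injective. It has $\sigma=1$ and $\tau=0$. Exchanging $x$ and $y$ gives the remaining type, so all four types occur.

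The class also contains C-functions with arbitrarily many ridge directions. Let $\psi$ be any function (1) with $\psi(1,0)=\psi(0,1)=0$. Then (6) holds for $\psi$, with $|\Lambda_{ij}|\lesssim u_i+v_i+u_j+v_j$. Propositions 3.1 and 4.1 give $\|\psi\|\lesssim\|\phi_\alpha\|$. Hence, for small $|\varepsilon|$, the function $\phi_\alpha+\varepsilon\psi$ is a C-function on all Euclidean Jordan algebras at once.

## 6 Coerciveness of the Merit Functions

Put $f_{\rm NR}(\zeta):=\frac12\|r(\zeta,F(\zeta))\|^2$. We first show that the two classes of [6] are the extremes of the whole family.

**Theorem 6.1** *Let $\phi$ be a C-function on $\mathbb V$ of the form (1). There are $C_1,C_2,C_3>0$ such that, for every mapping $F:\mathbb V\to\mathbb V$,*
$$f_{\rm NR}^2\le C_1f_{\rm MS}\le C_2f_\phi\le C_3f_\alpha,\qquad f_\alpha\asymp f_\beta .$$
*In particular, coerciveness passes from $f_{\rm MS}$ to $f_\phi$, and from $f_\phi$ to $f_\alpha$ and $f_\beta$.*

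*Proof* Lemma 2.5(a) gives $|\phi_{\rm MS}|\lesssim|\phi|\lesssim|\phi_\alpha|$ on $\mathbb R^2$. Apply Theorems 4.1 and 5.1(a), together with $\|r\|^2\le\|e\|\,\|r^2\|$. □

Now let $F(\zeta)=L(\zeta)+b$ with $L$ linear. Recall that $L$ has the *$R_0$-property* if $(d,L(d))$ is complementary only for $d=0$. As is well known, this is equivalent to the coerciveness of $f_{\rm NR}$, because $r(\zeta,L(\zeta))$ is positively homogeneous and differs from $r(\zeta,F(\zeta))$ by at most $\|b\|$. So the $R_0$-property makes every $f_\phi$ in Theorem 6.1 coercive. It is necessary for the real-valued implicit Lagrangian, but the situation for $f_{\rm MS}$ is different.

**Theorem 6.2** *Let $F(\zeta)=L(\zeta)+b$.*

(a) *If $L$ is monotone, then $f_{\rm MS}$ is coercive if and only if $L$ has the $R_0$-property.*

(b) *There exist $L$ without the $R_0$-property and $b$ for which $f_{\rm MS}$ is coercive if and only if $\mathcal K$ is not polyhedral.*

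*Proof* (a) Only necessity remains to be proved. Let $(d,L(d))$ be complementary with $d\ne0$. In a common Jordan frame, write $d=\sum u_ic_i$ and $L(d)=\sum v_ic_i$. For $h\in\mathbb V$, put $k:=L(h)+b$. By Lemmas 2.3 and 2.1 and homogeneity, as $t\to+\infty$,
$$\phi_{\rm MS}(td+h,F(td+h))=t\,\phi_{\rm MS}'(d,L(d))(h,k)+O(1). \tag{17}$$

The derivative of a $C^1$ Löwner operator multiplies each Peirce component by the corresponding divided difference [14]. So the $\mathbb V_{ij}$-component of the derivative in (17) is $\Lambda_{ij}^1h_{ij}+\Lambda_{ij}^2k_{ij}$, where $(\Lambda^1_{ij},\Lambda^2_{ij})$ is the mean of $\nabla\phi_{\rm MS}$ over the segment from $(u_i,v_i)$ to $(u_j,v_j)$. This gradient vanishes on both nonnegative half-axes.

By Lemma 2.5(b), the derivative in (17) is therefore zero provided that
$$(v_j/u_i)\,h_{ij}+(L(h))_{ij}=-b_{ij}\qquad\text{whenever }u_i>0,\ v_j>0 .$$
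Restrict $h$ to the sum of these spaces $\mathbb V_{ij}$, taking $h=0$ if that sum is trivial. Since $L$ is monotone, the left side is a positive definite linear operator on that sum, so a solution exists. For this $h$, the function $f_{\rm MS}$ is bounded on the ray $td+h$.

(b) If $\mathcal K$ is polyhedral, then $\mathbb V\cong\mathbb R^n$, and Lemma 2.5(a) bounds $f_{\rm MS}$ by a multiple of $f_{\rm NR}^2$. So the $R_0$-property is necessary.

Otherwise, some Jordan frame has $\mathbb V_{12}\ne\{0\}$. Take a unit vector $b\in\mathbb V_{12}$, put $c:=c_1+c_2$, and define
$$L(\zeta):=tc+s(c_2-c_1)-\zeta,\qquad t:=\langle\zeta,c_1\rangle,\quad s:=\langle\zeta,c_2\rangle .$$
Since $L(c_1)=c_2$, the $R_0$-property fails. Suppose that $f_{\rm MS}$ is bounded along a sequence $x$ with $\|x\|\to\infty$, and put $y:=F(x)$. Then $r$ is bounded, and
$$x+y=tc+s(c_2-c_1)+b . \tag{18}$$

Each of $s=\langle x,c_2\rangle$, $-s=\langle y,c_1\rangle$ and $t=\langle x,c_1\rangle$ is at least $-\|r\|$. So $s$ is bounded and $u+v=tc+O(1)$. As $\|u\|\le\|u+v\|$, we have $t\to+\infty$. Any limit point $\bar u$ of $u/t$ satisfies
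$$\langle\bar u,c_1\rangle=1,\qquad\langle\bar u,c_2\rangle=0,\qquad\langle\bar u,c-\bar u\rangle=0 .$$
Hence $\|\bar u\|=1$ and $\bar u=c_1$. Thus $u/t\to c_1$ and $v/t\to c_2$.

The element $u+v$ has two eigenvalues $t+O(1)$, and its other eigenvalues are bounded. Its nonzero eigenvalues are those of $u$ and $v$ taken together. So $u$ and $v$, and hence $x$ and $y$, each have exactly one unbounded eigenvalue. We can therefore write
$$x=\lambda p+x',\qquad y=\mu q+y',$$
where $\lambda,\mu=t+O(1)$, the elements $p\to c_1$ and $q\to c_2$ are primitive idempotents, $x'$ and $y'$ are bounded, and $p\circ x'=q\circ y'=0$.

Since $b=2c_1\circ b$, we have $\langle x',b\rangle=2\langle(c_1-p)\circ x',b\rangle\to0$. Likewise $\langle y',b\rangle\to0$. Put $D:=p+q-c$, which is $O(1/t)$ by (18). Taking the inner product of (18) with $b$ gives
$$t\langle D,b\rangle\to1 . \tag{19}$$

On the other hand, (15) gives $\langle p,q\rangle=O(t^{-4})$. Multiplication by $p$ has eigenvalues in $[0,1]$, so
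$$\|p\circ q\|^2\le\langle q,p\circ q\rangle=\langle p,q\rangle=O(t^{-4}).$$
Expanding $(p+q)^2-(p+q)$ in two ways gives $2c\circ D+D^2-D=2p\circ q$. Since $c\circ b=b$, it follows that
$$\langle D,b\rangle=\langle2p\circ q-D^2,b\rangle=O(t^{-2}).$$
This contradicts (19). Hence $f_{\rm MS}$ is coercive. □

## 7 Conclusions

We determined, up to constants, the norm of every quadratic ridge C-function on a symmetric cone. The EP functions and the implicit Lagrangian represent the only two growth classes of symmetric functions of this form, and their estimates are independent of the rank. On nonpolyhedral cones, the vector-valued implicit Lagrangian is not controlled by the natural residual, and its merit function can be coercive without the $R_0$-property. We have not decided whether every admissible function (1) is a C-function on every symmetric cone, or whether the lower constant in Theorem 5.1(a) can always be chosen independently of the algebra.
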